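\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Qn}{\mathbb{Q}_n^I}
\newcommand{\PI}{\mathcal{P}^I}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\RR}{\mathcal{R}}

\title{Auxiliary information at finite sample size:\\
optimality of the Kullback--Leibler projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auxiliary information confines the law $P$ of a sample to a convex set. We study the maximum likelihood projection $\Qn$ of the empirical measure $\Pn$ on this whole set. For $m$ known expectations, and any function $f$ whose efficient influence function $r$ is bounded by $B$, we prove that $\Qn f$ is within $B(12m+16t+2)/n$ of the oracle $Pf+\Pn r$ with probability at least $1-2e^{-t}$. This holds for all $n$, $m$ and $P$, and the known functions need only be integrable. It is a case of a theorem on arbitrary convex information, which extends to classes of functions. For every $f$, the error of $\Qn f$ is also bounded by the local modulus of continuity at divergence of order $(m+t)/n$. Both bounds have the best possible order in $m$, the first among probability measures that satisfy the information and the second among all estimators. No reweighting of the sample that satisfies the information obeys the first bound. As an application, the projection on two known countable marginals is efficient under a mixing condition and a tail condition whose exponent is sharp.
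\end{abstract}

\textit{Keywords:} auxiliary information, empirical likelihood, empirical processes, control variates, concentration, known marginals, modulus of continuity.

\textit{AMS Subject Classification:} 62G05 ; 62G30 ; 62B11 ; 62C20 ; 60E15.

\section{Introduction}

Some expectations of the law $P$ of a sample are often known beforehand, from a census or from the design of a simulation. One would then like to replace the empirical measure $\Pn$ by a single probability measure that agrees with this knowledge and estimates all other expectations as well as possible. Calibration \cite{DS}, exponential tilting \cite{Hab} and empirical likelihood \cite{Owen} serve this purpose. Arradi-Alaoui \cite{AA} approaches the question through information geometry. He considers the two dual Kullback--Leibler projections $\Pn^{(1)}$ and $\Pn^{(2)}$ of $\Pn$ on the reweightings of the sample that satisfy the constraints, together with their common linearization $\Pn^I$. When the number $m$ of known expectations is fixed and their covariance matrix is invertible, he obtains a Donsker theorem with reduced variance, and a gain in concentration for all $n$ beyond an unspecified rank. Such limit theorems leave two questions open. Which projection is statistically optimal? And how many observations does it need in order to exploit the information?

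\medskip

The available answers rest on regularity conditions. The expansions of \cite{NS} favour empirical likelihood for a fixed law with enough moments. In \cite{HMV}, \cite{WP} and \cite{growth} the number of constraints grows with $n$, under conditions on their size and their covariance. For the least squares weights, which are those of $\Pn^I$, a central limit theorem is proved in \cite{PS} when the leverage function is uniformly $o(n/m)$. The finite sample bounds of \cite{LPS} also involve the leverage. For known marginals, efficient estimators are built in \cite{BRW} from partitions that are refined with $n$, and the non-asymptotic bounds of \cite{AB} and \cite{LMPH} for raking depend on the smallest marginal probability. Conditions of this kind ensure that the weights can be linearized. They fail as soon as part of the information concerns events that the sample rarely visits. The projection that may charge unobserved points is itself classical. It is compared with empirical likelihood in \cite{GS}, and its divergence from $\Pn$ is a basic statistic in the theory of bandits \cite{HT}, \cite{AKJ}, \cite{Ming}. We know of no finite sample efficiency theorem for it as an estimator of $P$.

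\medskip

We show that this projection, denoted $\Qn$, answers both questions. Suppose that the expectation of an integrable function $g:\X\to\R^m$ is known. Let $r$ be the residual of the regression of $f$ on $(1,g)$ under $P$, and assume $|r|\le B$. Then, for all $n$ and $t>0$,
\begin{equation}\label{intro}
\Pro\Big(|\Qn f-Pf-\Pn r|>B\,\frac{12m+16t+2}{n}\Big)\le 2e^{-t}.
\end{equation}
No eigenvalue, leverage or higher moment of $g$ appears. We deduce a Bernstein inequality with the efficient variance. We also approximate the whole informed process, uniformly over the information, when $m=o(\sqrt n)$. The proof does not expand the weights, which need not be close to $1/n$. It rests on a random thinning of the sample, which shows that for \emph{any} convex information the loss of efficiency is controlled by the divergence between the empirical measure and the set of constraints. For arbitrary $f$, we prove that $\Qn f$ attains the local modulus of continuity at divergence of order $(m+t)/n$.

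Three lower bounds complete these results. No probability measure that satisfies the information can improve the order $m/n$ in \eqref{intro}. No estimator, even one designed for a single $f$, attains the local modulus at divergence $o(m/n)$. Finally, $\Pn^{(1)}$, $\Pn^{(2)}$ and $\Pn^I$ may err by a constant when $m=B=1$, however large $n$ is. Optimality in $m$ is meant in the worst case over the information and up to absolute constants. Note also that \eqref{intro} requires a bounded residual, whereas the asymptotic results of \cite{AA} and \cite{PS} do not.

\medskip

Section \ref{sec:frame} fixes the notation. In Section \ref{sec:proj} we define the projection and bound its divergence from $\Pn$. Section \ref{sec:main} contains the main results, Theorems \ref{th:one} and \ref{th:class}. Section \ref{sec:opt} treats the local modulus and the lower bounds. In Section \ref{sec:marg} we apply the general theorem to two known marginals, which may amount to infinitely many constraints.

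\section{Framework}\label{sec:frame}

The observations $X_1,\dots,X_n$ are i.i.d.\ with law $P$ on a standard Borel space $\X$. We write $\Pn=n^{-1}\sum_i\delta_{X_i}$ and denote by $\Z$ the set of distinct observed values. An auxiliary information is a known convex set $\PI$ of probability measures on $\X$ that contains $P$. The main example is
\begin{equation}\label{moment}
\PI=\{Q:\ Q\|g\|<\infty,\ Qg\in\Gamma\},
\end{equation}
where $g:\X\to\R^m$ is measurable and $\Gamma\subset\R^m$ is convex. When $\Gamma$ is a single point we speak of $m$ known expectations.

For $x_1,\dots,x_N\in\X$ set
\[
\ell_N(x_1,\dots,x_N)=N\inf_{Q\in\PI}KL\Big(\frac1N\sum_{i=1}^N\delta_{x_i}\,\Big\|\,Q\Big),\qquad \ell_0=0 .
\]
Without arguments, $\ell_N$ is evaluated at the sample. Expectations involving $\ell_N$ are outer expectations if needed. Estimators are measurable functions of the sample. We write $\|\mu\|_{\RR}=\sup_{r\in\RR}|\mu r|$, and $C,C_1,C_2,\dots$ denote absolute constants. A bound such as $|r|\le B$ is meant at every point of $\X$.

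Two elementary inequalities will be used. Let $\mu$ and $Q$ be probability measures. If $u\ge0$ is bounded and $\log u$ is $\mu$-integrable, Jensen's inequality gives
\begin{equation}\label{DV}
\mu\log u\le KL(\mu\|Q)+\log Qu .
\end{equation}
Next let $H^2=\int(\sqrt{dQ}-\sqrt{d\mu})^2$, so that $H^2\le KL(\mu\|Q)$. The identity $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ gives, for bounded $v$,
\begin{equation}\label{hell}
|Qv-\mu v|\le \|v\|_\infty H^2+2H\sqrt{\mu v^2}.
\end{equation}

\section{Projection on the whole set of constraints}\label{sec:proj}

\subsection{Existence of the projection}

The infimum that defines $\ell_n$ need not be attained. We therefore define the projection by its first order condition, with a small tolerance. This is the gradient criterion of \cite{Lin}.

\begin{definition}\label{def:proj}
An informed projection is a measure $\Qn\in\PI$ that charges every point of $\Z$ and satisfies
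\begin{equation}\label{foc}
Qu_n\le 1+\frac1n\quad\text{for all }Q\in\PI,
\end{equation}
where $u_n(z)=\Pn\{z\}/\Qn\{z\}$ for $z\in\Z$ and $u_n=0$ outside $\Z$.
\end{definition}

All results below hold for any choice of $\Qn$. In particular they do not depend on where it puts its mass outside the sample.

\begin{proposition}\label{prop:exist}
Assume that $\ell_n<\infty$. There is a function $u^*$, positive on $\Z$ and zero elsewhere, such that $\sum_i\log u^*(X_i)=\ell_n$ and $Qu^*\le1$ for all $Q\in\PI$. An informed projection exists, and any minimizer of $KL(\Pn\|\cdot)$ on $\PI$ is one.
\end{proposition}

\begin{proof}
Let $T\subset[0,1]^{\Z}$ be the closure of the set of vectors $(Q\{z\})_{z\in\Z}$, $Q\in\PI$. It is compact and convex. The map $q\mapsto\sum_z\Pn\{z\}\log(\Pn\{z\}/q_z)$ is continuous from $T$ to $]-\infty,+\infty]$. Its minimum is therefore $\ell_n/n$, and it is attained at a vector $q^*$ with positive coordinates. Set $u^*(z)=\Pn\{z\}/q^*_z$. Differentiating along the segment from $q^*$ to $q\in T$ gives $\sum_zq_zu^*(z)\le1$. Any $Q\in\PI$ with $Q\{z\}\ge q_z^*/(1+1/n)$ on $\Z$ is then an informed projection. Such a $Q$ exists because $q^*\in T$. If a minimizer exists in $\PI$, we may take its masses for $q^*$.
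\end{proof}

\begin{remark}
Let the information be $Pg=0$. The empirical likelihood measure $\Pn^{(1)}$, when it exists, has weights $n^{-1}(1+\langle\hat\lambda_n,g(X_i)\rangle)^{-1}$. If $1+\langle\hat\lambda_n,g\rangle\ge0$ on all of $\X$, then $\Pn^{(1)}$ satisfies \eqref{foc}. For a fixed bounded $g$ with invertible covariance, this has probability tending to one, since $\hat\lambda_n\to0$ in probability. In general the projection reserves some mass for points that the sample has missed.
\end{remark}

The following lemma is the only consequence of \eqref{foc} that we need. It concerns all subsamples at once.

\begin{lemma}\label{lem:sub}
For every $S\subset\{1,\dots,n\}$,
\[
\sum_{i\in S}\log u_n(X_i)\le \ell_{|S|}\big((X_i)_{i\in S}\big)+1 .
\]
In particular $nKL(\Pn\|\Qn)\le\ell_n+1$.
\end{lemma}

\begin{proof}
For $S\neq\emptyset$, apply \eqref{DV} to $u_n$, to the empirical measure of $(X_i)_{i\in S}$ and to any $Q\in\PI$. Multiply by $|S|$, use $|S|\log(1+1/n)\le1$, and take the infimum over $Q$.
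\end{proof}

\subsection{Size of an auxiliary information}

\begin{definition}\label{def:size}
Let $d\ge0$ and $a\ge1$. The information has size $(d,a)$ at $n$ if
\[
\E_Q\exp\Big(\frac{\ell_N-d}{a}\Big)\le1\qquad\text{for all }Q\in\PI\text{ and }N\le n,
\]
where $\E_Q$ refers to an i.i.d.\ sample with law $Q$.
\end{definition}

In that case $\Qn$ exists almost surely, and Lemma \ref{lem:sub} gives
\begin{equation}\label{KLtail}
\Pro\big(nKL(\Pn\|\Qn)>d+at+1\big)\le e^{-t}.
\end{equation}

The number $d$ acts as an effective number of constraints. For moment constraints, the mixture bound of \cite{AKJ} is of order $m\log n$. Bounds without the logarithm are given in \cite{RA} for a finite partition and in \cite{Ming} for one inequality constraint. The next proposition is sufficient for our purpose, and we do not try to optimize its constants. The homothety in its proof comes from the analysis of universal portfolios in \cite{BK}.

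\begin{proposition}\label{prop:size}
For the information \eqref{moment} we have $\E_Qe^{\ell_N/8}\le2^m$ for all $Q\in\PI$ and all $N$. Hence it has size $(6m,8)$ at every $n$.
\end{proposition}

\begin{proof}
Write $P$ and $n$ for $Q$ and $N$. Shrinking $\Gamma$ to $\{Pg\}$ can only increase $\ell_n$. After a translation we may thus assume $\Gamma=\{0\}$.

\textit{Duality.} Let $F\subset\R^m$ be the support of the law of $g$, let $E$ be its linear span, and let $\X_0=g^{-1}(F)$. We work on the almost sure event $\Z\subset\X_0$. The mean of a law lies in the relative interior of the convex hull of its support, and $g(\X_0)$ is dense in $F$. So $0$ is interior, relative to $E$, to the convex hull $K$ of $g(\X_0)$. For small $\eta>0$ we can therefore complete $\eta\Pn$ into an element of $\PI$, and $\ell_n<\infty$.

Let $u^*$ be given by Proposition \ref{prop:exist}. For $y\in K$, let $\Phi(y)$ be the supremum of $Qu^*$ over the finitely supported probability measures $Q$ on $\X_0$ with $Qg=y$. The function $\Phi$ is concave and bounded, and $\Phi(0)\le1$. It has a supergradient $\hat\lambda\in E$ at $0$, so that
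\[
0\le u^*(x)\le\Phi(g(x))\le1+\langle\hat\lambda,g(x)\rangle,\qquad x\in\X_0 .
\]
Define
\[
\Lambda=\{\lambda\in E:\ 1+\langle\lambda,g\rangle\ge0\text{ on }\X_0\},\qquad
L(\lambda)=\sum_{i=1}^n\log(1+\langle\lambda,g(X_i)\rangle).
\]
Then $\hat\lambda\in\Lambda$ and $\ell_n\le L(\hat\lambda)$. The set $\Lambda$ is deterministic, closed and convex, and it contains $0$. It is bounded because $0$ is interior to $K$. Let $k\le m$ be its dimension. If $k=0$ then $\ell_n=0$. Otherwise, integrals below are taken with respect to Lebesgue measure on the span of $\Lambda$.

\textit{Two moment bounds.} For $\lambda\in\Lambda$ put $h(\lambda)=1-P\sqrt{1+\langle\lambda,g\rangle}$. We claim that
\begin{equation}\label{twomom}
\E e^{L(\lambda)/2}\le e^{-nh(\lambda)},\qquad \E e^{-L(\lambda/2)/4}\le e^{nh(\lambda)} .
\end{equation}
The first expectation equals $(1-h(\lambda))^n$. The second is at most $(1+h(\lambda))^n$, because $Pg=0$ and
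\[
(1+x/2)^{-1/4}-1+x/8\le 1+x/2-\sqrt{1+x},\qquad x\ge-1 .
\]
To check this, note that both sides vanish at $0$ together with their derivatives. Their second derivatives are $\frac5{64}(1+x/2)^{-9/4}$ and $\frac14(1+x)^{-3/2}$. Since $1+x/2$ is at least $\sqrt{1+x}$ and at least $(1+x)/2$, we have $(1+x/2)^{9/4}\ge2^{-3/4}(1+x)^{3/2}$. So the left side has the smaller second derivative.

\textit{Conclusion.} Let $J=\int_\Lambda e^{-nh(\lambda)}d\lambda$ and
\[
A=\frac1J\int_\Lambda e^{L(\lambda)/2}d\lambda,\qquad
A'=\frac1J\int_\Lambda e^{-L(\lambda/2)/4-2nh(\lambda)}d\lambda .
\]
By \eqref{twomom}, $\E A\le1$ and $\E A'\le1$. The map $\lambda\mapsto\hat\lambda/2+\lambda/4$ sends $\Lambda$ into itself and has Jacobian $4^{-k}$. By concavity, $L(\hat\lambda/2+\lambda/4)\ge L(\hat\lambda)/2+L(\lambda/2)/2$. Therefore
\[
JA\ge4^{-k}e^{\ell_n/4}\int_\Lambda e^{L(\lambda/2)/4}d\lambda\ge4^{-k}e^{\ell_n/4}\frac{J}{A'},
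\]
where the last step is the Cauchy--Schwarz inequality. Thus $e^{\ell_n/8}\le2^k\sqrt{AA'}$, and $\E\sqrt{AA'}\le1$. Finally $8\log2<6$.
\end{proof}

\section{Finite sample results and concentration}\label{sec:main}

\subsection{Efficiency by thinning}

Consider the directions in which $P$ can be moved both ways without violating the information:
\[
\mathcal T_P=\{r:\X\to[-1,1]\text{ measurable}:\ (1+r)P\in\PI\text{ and }(1-r)P\in\PI\}.
\]
Every $r\in\mathcal T_P$ satisfies $Pr=0$. In the case \eqref{moment}, $\mathcal T_P$ contains every $r$ with $|r|\le1$, $Pr=0$ and $P(rg)=0$.

An orthogonal projection does not displace a point in the tangent directions. Inequality \eqref{hell} only bounds the displacement $\Qn r-\Pn r$ by a quantity of order $\sqrt{d/n}$. Our main theorem states that it is of order $d/n$, whatever the information.

\begin{theorem}\label{th:one}
Let $\PI$ be any convex information with size $(d,a)$ at $n$. For all $P\in\PI$, $r\in\mathcal T_P$ and $t>0$,
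\[
\Pro\Big(|\Qn r-\Pn r|>\frac{2(d+at+1)}{n}\Big)\le2e^{-t}.
\]
\end{theorem}

\begin{proof}
Put $w=(1+r)/2$, which takes its values in $[0,1]$. Discarding the mass of $\Qn$ outside the sample gives $\Qn w\ge\Pn(w/u_n)$. Since $1-1/x\le\log x$,
\begin{equation}\label{step}
\frac n2(\Pn r-\Qn r)=n(\Pn w-\Qn w)\le\sum_{i=1}^nw(X_i)\log u_n(X_i).
\end{equation}

Now thin the sample. Given $X=(X_1,\dots,X_n)$, put each index $i$ in a random set $S$ with probability $w(X_i)$, independently of the others. The right side of \eqref{step} is the conditional expectation of $\sum_{i\in S}\log u_n(X_i)$ given $X$. By Lemma \ref{lem:sub},
\[
\frac n2(\Pn r-\Qn r)\le1+\E\Big[\ell_{|S|}\big((X_i)_{i\in S}\big)\,\Big|\,X\Big].
\]

The pairs $(X_i,1_{i\in S})$ are i.i.d. So, given $S$ alone, the retained observations are i.i.d.\ with law $wP/Pw=(1+r)P$. This law belongs to $\PI$. Jensen's inequality and Definition \ref{def:size} then give
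\[
\E\exp\Big(\frac{\frac n2(\Pn r-\Qn r)-1-d}{a}\Big)\le\E\exp\Big(\frac{\ell_{|S|}((X_i)_{i\in S})-d}{a}\Big)\le1 .
\]
Apply Markov's inequality, and repeat the argument with $-r$.
\end{proof}

\subsection{Uniformity over a class of functions}

The next theorem needs no entropy condition. The class enters only through the expected supremum of its ordinary empirical process, with an arbitrarily small coefficient.

\begin{theorem}\label{th:class}
Let $\PI$ be any convex information with size $(d,a)$ at $n$. Let $P\in\PI$, let $\RR\subset\mathcal T_P$ be countable, and set $\rho=\E\|\Pn-P\|_{\RR}$. For all $\varepsilon\in\,]0,1]$ and $t\ge1$, with probability at least $1-4e^{-t}$,
\[
\|\Qn-\Pn\|_{\RR}\le\varepsilon\rho+\frac{Ca(d+at)}{\varepsilon^2n}.
\]
\end{theorem}

\begin{proof}
Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. We use two known results.

\begin{lemma}[Sudakov minoration for signs, {\cite[Section 6.4]{Tal}}]\label{lem:sud}
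If $y^1,\dots,y^N\in[-1,1]^n$ are at mutual Euclidean distance at least $b$, then
$\E\max_{j}\sum_i\epsilon_iy^j_i\ge C_0^{-1}\min(b\sqrt{\log N},\,b^2)$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 6.12]{BLM}}]\label{lem:self}
If $W=\sup_{v}\sum_iv(X_i)$ over a countable class of functions with values in $[0,1]$, then $\log\E e^{W}\le(e-1)\E W$.
\end{lemma}

\textit{A deterministic net.} The functions of $\RR$ are centred, so $\E\sup_{r\in\RR}|\sum_i\epsilon_ir(X_i)|\le2n\rho$. Let
\[
\Delta=\sup_{r,r'\in\RR}|(\Pn-P)(r-r')^2|.
\]
The map $x\mapsto x^2$ is $4$-Lipschitz on $[-2,2]$. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} thus give $\E\Delta\le64\rho$.

Fix $\delta>0$ with $\delta^2\ge C_1\rho$, where $C_1=\max(256,9C_0)$. Consider $N$ functions of $\RR$ at mutual distance more than $\delta$ in $L^2(P)$. With probability at least $1/2$ we have $\Delta\le\delta^2/2$. On this event their vectors of sample values are at mutual distance at least $\delta\sqrt{n/2}$. By Lemma \ref{lem:sud},
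\[
2n\rho\ge\frac1{2C_0}\min\Big(\delta\sqrt{\frac{n\log N}2},\ \frac{n\delta^2}2\Big).
\]
As $\delta^2>8C_0\rho$, the minimum cannot be the second term. Hence
\begin{equation}\label{entropy}
\log N\le32C_0^2\,n\rho^2/\delta^2 .
\end{equation}
Take a maximal such family $\RR_0$. For each $r\in\RR$ choose $\pi r\in\RR_0$ with $P(r-\pi r)^2\le\delta^2$.

\textit{Three events.} Put $\tau=(d+at)/n$, so that $1/n\le t/n\le\tau$. By Theorem \ref{th:one} and a union bound, with probability at least $1-2e^{-t}$,
\[
\|\Qn-\Pn\|_{\RR_0}\le4\tau+\frac{2a\log|\RR_0|}n .
\]
By \eqref{KLtail}, $KL(\Pn\|\Qn)\le2\tau$ with probability at least $1-e^{-t}$. Finally, $W=\frac n4\sup_r\Pn(r-\pi r)^2$ satisfies $\E W\le n(\delta^2+64\rho)/4\le n\delta^2/2$. By Lemma \ref{lem:self}, $W\le n\delta^2+t$ with probability at least $1-e^{-t}$. In that case $\sup_r\Pn(r-\pi r)^2\le4(\delta^2+\tau)$.

\textit{Conclusion.} On the intersection of these events, apply \eqref{hell} with $\mu=\Pn$, $Q=\Qn$ and $v=r-\pi r$. Together with \eqref{entropy}, this gives
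\[
\|\Qn-\Pn\|_{\RR}\le C_2\Big(\tau+\frac{a\rho^2}{\delta^2}+\delta\sqrt\tau\Big).
\]
If $\rho=0$, take $\delta^2=\tau$. Otherwise take $\delta^2=C_3a\rho/\varepsilon$ with $C_3=\max(C_1,2C_2)$. The middle term then contributes at most $\varepsilon\rho/2$. The last one contributes
\[
C_2\sqrt{C_3a\rho\tau/\varepsilon}\le\frac{\varepsilon\rho}2+\frac{C_2^2C_3a\tau}{2\varepsilon^2}.\qedhere
\]
\end{proof}

\subsection{Concentration of the informed process}

\begin{definition}
A function $f$ has residual $r$ bounded by $B$ if $r/B\in\mathcal T_P$ and $Q(f-r)=Pf$ for all $Q\in\PI$.
\end{definition}

In that case $\Qn f-Pf=\Qn r$. Along the path $(1+sr)P$, $|s|\le1/B$, the expectation of $f$ is $Pf+sPr^2$, and the Fisher information at $s=0$ is $Pr^2$. So $Pr^2/n$ is the Cram\'er--Rao bound, and the oracle $Pf+\Pn r$ attains it. For $m$ known expectations, with $f\in L^2(P)$ and $\Sigma=Var_Pg$ invertible,
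\[
r=f-Pf-cov_P(g,f)^T\Sigma^{-1}(g-Pg)
\]
is a residual whenever it is bounded. Then $Pr^2=Var_Pf-cov_P(g,f)^T\Sigma^{-1}cov_P(g,f)$ is the limiting variance found in \cite{AA}.

\begin{corollary}\label{cor:main}
Assume that $m$ expectations are known.
\begin{itemize}
\item[(i)] If $f$ has residual $r$ bounded by $B$, then \eqref{intro} holds. Moreover, with probability at least $1-4e^{-t}$,
\[
|\Qn f-Pf|\le\sqrt{\frac{2t\,Pr^2}{n}}+B\,\frac{12m+17t+2}{n}.
\]
\item[(ii)] Let $P$, $g$, $m$ and a countable class $\mathcal F$ depend on $n$ in any way. Assume that the functions $f\in\mathcal F$ have residuals $r_f$ bounded by a fixed $B$, and that $\sqrt n\,\E\sup_f|\Pn r_f|$ is bounded. If $m=o(\sqrt n)$, then
\[
\sup_{f\in\mathcal F}\big|\sqrt n(\Qn-P)f-\sqrt n(\Pn-P)r_f\big|\longrightarrow0\quad\text{in probability}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
By Proposition \ref{prop:size} we may take $(d,a)=(6m,8)$. Theorem \ref{th:one} applied to $r/B$ is then \eqref{intro}. By Bernstein's inequality, $|\Pn r|\le\sqrt{2tPr^2/n}+Bt/(3n)$ with probability at least $1-2e^{-t}$. This proves (i). For (ii), apply Theorem \ref{th:class} to $\{r_f/B\}$ with $t=n^{1/4}$, let $n\to\infty$, and then let $\varepsilon\to0$.
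\end{proof}

In the setting of (ii), any Donsker theorem for the residuals therefore passes to the informed process.

\section{Optimality of the projection}\label{sec:opt}

\subsection{Arbitrary functions and the local modulus}

Without a bounded residual, the asymptotic variance may say little about a finite sample. The appropriate benchmark is the modulus of continuity of \cite{DL}, localized at $P$ as in \cite{CL}. For $f$ integrable under every $Q\in\PI$, put
\[
D(P,Q)=-2\log\int\sqrt{dP\,dQ},\qquad
\omega_P(f,s)=\sup\{|Qf-Pf|:\ Q\in\PI,\ D(P,Q)\le s\}.
\]
If $D(P,Q)\le t/n$, Le Cam's two point bound shows that any estimator errs by at least $|Qf-Pf|/2$, with probability at least $e^{-t}/4$, under $P$ or under $Q$. So $\omega_P(f,t/n)$ measures the error that remains when the law is known to be $P$ or one other given element of $\PI$.

\begin{theorem}\label{th:mod}
For the information \eqref{moment}, for all $P\in\PI$, all $f$ as above and all $t>0$, with probability at least $1-3e^{-t}$,
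\[
|\Qn f-Pf|\le\omega_P\Big(f,\frac{6m+9t+1}n\Big).
\]
\end{theorem}

\begin{proof}
We use the conditioning argument of Csisz\'ar \cite{Csi}. Let $s=(6m+9t+1)/n$ and $\omega=\omega_P(f,s)$, which we may assume finite. By \eqref{KLtail}, $KL(\Pn\|\Qn)\le s-t/n$ with probability at least $1-e^{-t}$. Since $f$ may be replaced by $-f$, it is enough to show that
\[
\mathcal E=\{\Qn f-Pf>\omega,\ KL(\Pn\|\Qn)\le s-t/n\}
\]
has probability at most $e^{-t}$.

Suppose not. For $M$ large, $\mathcal E'=\mathcal E\cap\{\Qn(\|g\|+|f|)\le M\}$ still has probability larger than $e^{-t}$. Consider the deterministic probability measures
\[
\bar P=\E[\Pn\mid\mathcal E'],\qquad \bar Q=\E[\Qn\mid\mathcal E'].
\]
The mean of an integrable vector with values in the convex set $\Gamma$ lies in $\Gamma$. Hence $\bar Q\in\PI$, and $\bar Qf-Pf>\omega$. By joint convexity, $KL(\bar P\|\bar Q)\le s-t/n$. The measure $\bar P$ is the average of the marginals of $P^{n}(\cdot\mid\mathcal E')$, so
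\[
nKL(\bar P\|P)\le KL\big(P^{n}(\cdot\mid\mathcal E')\,\|\,P^{n}\big)=-\log\Pro(\mathcal E')<t .
\]
Jensen's inequality under $\bar P$ gives $D(P,\bar Q)\le KL(\bar P\|P)+KL(\bar P\|\bar Q)\le s$. This contradicts the definition of $\omega$.
\end{proof}

\begin{remark}
For bounded $f$, inequality \eqref{hell} and $H^2\le D$ give $\omega_P(f,s)\le2\sqrt{s\,Var_Pf}+2s\|f\|_\infty$. So, for fixed $m$, the projection is $\sqrt n$-consistent uniformly over all integrable $g$. Suppose now that the convex hull of $g(\X)$ is all of $\R^m$. Then the constraint can be met by moving an arbitrarily small mass, $\ell_n=0$, and the projection essentially ignores the information. This is the phenomenon of Bahadur and Savage \cite{BS}: the asymptotic gain from such an information is not uniform in $P$.
\end{remark}

\subsection{Lower bounds}

We first show that the order $m/n$ in \eqref{intro} is forced on every probability measure that satisfies the information. Here one estimate has to serve for all $f$, as in the plug-in problem of \cite{BR}. The bound does not concern signed measures or estimators tailored to one function.

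\begin{proposition}\label{prop:low1}
Let $J$ be countable, let $\X=J\times\{-1,1\}$, and let the law $\mu$ of the first coordinate be known. For every estimator $\widetilde P$ with values in $\PI$, there are $P\in\PI$ and an indicator function $r\in\mathcal T_P$ such that
\[
\E|\widetilde Pr-\Pn r|=\E|\widetilde Pr-Pr|\ge\frac12\sum_{j\in J}\mu_j(1-\mu_j)^n .
\]
In particular, for $n\ge2$ and $m\le n$, there are $m$ known expectations for which this is at least $m/(8n)$.
\end{proposition}

\begin{proof}
For $\theta\in\{-1,1\}^J$ let $P_\theta=\sum_j\mu_j\delta_{(j,\theta_j)}$, and let $r_\theta$ be the indicator of $\{(j,-\theta_j):j\in J\}$. Since $r_\theta=0$ $P_\theta$-almost surely, we have $r_\theta\in\mathcal T_{P_\theta}$ and $\Pn r_\theta=P_\theta r_\theta=0$. Draw the $\theta_j$ as independent uniform signs. If $j$ is not observed, then $\theta_j$ is still uniform given the sample. So $\widetilde P\{(j,-\theta_j)\}$ has conditional mean $\mu_j/2$. Summing over $j$ proves the bound on average over $\theta$, hence for some $\theta$. For the last assertion take $J=\{0,\dots,m\}$ and $\mu_1=\dots=\mu_m=1/n$, and use $(1-1/n)^n\ge1/4$.
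\end{proof}

Thus the condition $m=o(\sqrt n)$ in Corollary \ref{cor:main} cannot be weakened by choosing another element of $\PI$. Next we show that the term $m$ in Theorem \ref{th:mod} is needed by every estimator.

\begin{proposition}\label{prop:low2}
Let $64\le m\le n$. There are a finite space, $m$ known expectations and a function $f$ with the following property. For every real estimator $T$ there is $P\in\PI$ such that, with probability at least $1/4$,
\[
|T-Pf|\ge\frac1{60}\sqrt{\frac m{ns}}\ \omega_P(f,s)>0\qquad\text{for all }s>0 .
\]
\end{proposition}

\begin{proof}
Put $k=\lfloor m/2\rfloor$, $\delta^2=k/(16n)$ and $\eta=1/(20n)$. By the Varshamov--Gilbert bound, there is $A\subset\{-1,1\}^k$ with $|A|\ge e^{k/8}$ and $\langle v,v'\rangle\le k/2$ for distinct $v,v'\in A$. Let $Y=\{1,\dots,k\}\times\{-1,1\}$, and let $\X$ be the disjoint union of $Y$ and $A$. For $v\in A$ define a law on $Y$ by $Q_v\{(j,b)\}=(1+\delta bv_j)/(2k)$. The information consists of the $2k\le m$ linear equations
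\[
Q\{y\}=\frac{1-\eta}\eta\sum_{v\in A}Q\{v\}Q_v\{y\},\qquad y\in Y,
\]
completed by a trivial one if $m$ is odd. Summing over $y$ gives $Q(A)=\eta$. So $\PI$ consists of the laws $P_\pi=(1-\eta)\sum_v\pi_vQ_v+\eta\pi$, where $\pi$ is a probability measure on $A$. We write $P_v$ when $\pi$ is the point mass at $v$.

\textit{Choice of $f$.} Let $L_v$ be the density of $Q_v^n$ with respect to the uniform law on $Y^n$. Its squared $L^2$ norm is $(1+\delta^2)^n\le e^{k/16}$. Averaging over independent signs shows that there are $\sigma_v\in\{-1,1\}$ with
\[
\Big\|\frac1{|A|}\sum_v\sigma_vL_v\Big\|_2\le\Big(\frac{e^{k/16}}{|A|}\Big)^{1/2}\le e^{-k/32}\le e^{-1}.
\]
Set $f(v)=\sigma_v$ on $A$ and $f=0$ on $Y$, so that $P_vf=\eta\sigma_v$. Both signs occur, since the norm above is less than $1$. Hence $\omega_{P_v}(f,s)>0$.

\textit{The error.} Let $\hat\sigma=1$ if $T\ge0$ and $\hat\sigma=-1$ otherwise. The laws $P_v^n$ and $Q_v^n$ are at total variation distance at most $n\eta$. Therefore
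\[
\frac1{|A|}\sum_v\sigma_v\E_{P_v}\hat\sigma\le e^{-1}+2n\eta<\frac12 .
\]
For some $v$, the event $\hat\sigma\ne\sigma_v$ thus has probability at least $1/4$ under $P_v$. On this event $|T-P_vf|\ge\eta$.

\textit{The modulus.} Let $\psi(j,b)=bv_j$ on $Y$ and $\psi=0$ on $A$. If $D(P_v,P_\pi)\le s$, then
\[
(1-\eta)\,\delta\,\frac{1-\pi_v}2\le P_v\psi-P_\pi\psi\le\int|dP_v-dP_\pi|\le2\sqrt{1-e^{-s}}\le2\sqrt s .
\]
So $1-\pi_v\le5\sqrt s/\delta$. Since $|P_\pi f-P_vf|\le2\eta(1-\pi_v)$, we obtain
\[
\omega_{P_v}(f,s)\le40\eta\sqrt{ns/k}\le60\eta\sqrt{ns/m}.\qedhere
\]
\end{proof}

Finally, the projection must be allowed to leave the sample.

\begin{proposition}\label{prop:low3}
Let $0<\eta\le1/4$. There are a law $P$ on three points, one known expectation $Pg=0$ and a function $r\in\mathcal T_P$ with the following property. With probability at least $1-n\eta$, every signed measure $Q$ of total mass one that is carried by the sample and satisfies $Qg=0$ has $Qr-Pr\ge1/3$.
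\end{proposition}

\begin{proof}
On the points $x_1,x_2,x_3$ take
\[
P=\Big(\frac14,\ \frac34-\eta,\ \eta\Big),\qquad
g=\Big(1,\ -1,\ \frac{1-2\eta}{2\eta}\Big),\qquad
r=\Big(1,\ -\frac{1-4\eta}{3-4\eta},\ -1\Big).
\]
Then $Pg=Pr=P(rg)=0$ and $|r|\le1$. If $x_3$ is not observed, the only possible $Q$ is $(1/2,1/2,0)$. It gives $Qr\ge(1-1/3)/2$.
\end{proof}

This applies to $\Pn^{(1)}$, $\Pn^{(2)}$ and $\Pn^I$ whenever they are defined. In the same example, \eqref{intro} shows that $\Qn r$ is within $O_p(1/n)$ of the oracle, uniformly in $\eta$.

\section{Known marginals}\label{sec:marg}

Let $U$ and $V$ be measurable maps from $\X$ to finite or countable sets. Their laws $\mu$ and $\nu$ are known and have positive masses, and $\PI$ is the set of all probability measures with these two marginals. We assume that for some $\kappa>0$
\begin{equation}\label{doeblin}
P(U=i,V=j)\ge\kappa\,\mu_i\nu_j\qquad\text{for all }i,j .
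\end{equation}
A condition of this type is used in \cite{BRW}. Put
\[
s_n=\sum_i\min(1,\sqrt{n\mu_i})+\sum_j\min(1,\sqrt{n\nu_j}).
\]
For finite marginals, $s_n$ is at most the total number of marginal cells, however small their probabilities are.

\begin{theorem}\label{th:marg}
Under \eqref{doeblin}, every measurable $f:\X\to[0,1]$ has a residual $r=f-\alpha(U)-\beta(V)$ bounded by $3/\kappa$. For all $t>0$, with probability at least $1-2e^{-t}$,
\[
|\Qn f-Pf-\Pn r|\le\frac{C(s_n+t)}{\kappa n}.
\]
If $\sum_i\sqrt{\mu_i}+\sum_j\sqrt{\nu_j}<\infty$, then $s_n=o(\sqrt n)$ and $\sqrt n(\Qn f-Pf)\Rightarrow\mathcal N(0,Pr^2)$.
\end{theorem}

\begin{proof}
\textit{The residual.} By \eqref{doeblin}, conditional expectation given $U$ multiplies the oscillation of a bounded function of $V$ by at most $1-\kappa$, and conversely. So the map
\[
\alpha\mapsto\E\big[f-\E[f-\alpha(U)\mid V]\ \big|\ U\big]
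\]
is a contraction of the bounded functions modulo constants. It preserves the mean, so its fixed point modulo constants is a true fixed point $\alpha$. Put $\beta(V)=\E[f-\alpha(U)\mid V]$. Then $\E[r\mid U]=\E[r\mid V]=0$. Each of the oscillations of $\alpha$ and $\beta$ is at most $1$ plus $1-\kappa$ times the other, so both are at most $1/\kappa$. As $Pr=0$, we get $|r|\le1+2/\kappa\le3/\kappa$. The laws $(1\pm\kappa r/3)P$ have marginals $\mu$ and $\nu$, and $Q(f-r)=Pf$ on $\PI$. Hence $r$ is a residual.

\textit{The size of the information.} We prove that the size at $n$ is $(C_1s_n,32)$. Since $s_n$ is nondecreasing, it is enough to treat $N=n$ in Definition \ref{def:size}, for a sample from any law in $\PI$. A cell is a set $c$ of the form $\{U=i\}$ or $\{V=j\}$. Let $x_c/n$ be its known probability and $N_c$ its number of observations. Call $c$ rare if $x_c<1$.

The cells that are not rare give at most $s_n$ known expectations. Let $\ell'$ be the corresponding statistic, which is almost surely finite, and let $u^*$ be the corresponding function in Proposition \ref{prop:exist}. Put $p_i=1/(nu^*(X_i))$, so that $-\sum_i\log(np_i)=\ell'$. The measure $\sum_ip_i\delta_{X_i}$ is the vector $q^*$ of that proof. It has mass at most one, and it gives each cell that is not rare at most its known probability. Set
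\[
q_i=\min\Big(p_i,\ \min_{c\text{ rare},\ X_i\in c}\frac{x_c}{nN_c}\Big).
\]
Now $\sum_iq_i\delta_{X_i}$ gives every cell at most its known probability. Let $\mu'_i$ and $\nu'_j$ be the deficits, which have the same total $\gamma$. If $\gamma>0$, add the mass $\mu_i'\nu_j'/\gamma$ at a point of $\{U=i,V=j\}$, a set which is not empty by \eqref{doeblin}. This produces an element of $\PI$, so $\ell_n\le-\sum_i\log(nq_i)$.

For $y>0$ we have $\log^+y\le1+(y-1-\log y)$. So, if $X_i$ lies in a rare cell,
\[
-\log(nq_i)\le-\log(np_i)+\big(np_i-1-\log(np_i)\big)+\sum_{c\text{ rare},\ X_i\in c}\log\frac{eN_c}{x_c}.
\]
For the other observations $q_i=p_i$, and the same inequality holds with an empty sum. Summing over $i$ and using $\sum_ip_i\le1$ gives
\[
\ell_n\le2\ell'+R_U+R_V,\qquad R_U=\sum_{c\text{ rare cell of }U}N_c\log\frac{eN_c}{x_c}\ge0,
\]
with $R_V$ defined in the same way. The probability that the rare cells of $U$ have given counts $(l_c)$ is at most $\prod_cx_c^{l_c}/l_c!$. Therefore
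\[
\E e^{R_U/2}\le\prod_c\Big(1+\sum_{l\ge1}x_c^{l/2}\frac{(el)^{l/2}}{l!}\Big)\le\prod_c(1+C_2\sqrt{x_c})\le e^{C_2s_n},
\]
and the same bound holds for $R_V$. By Proposition \ref{prop:size}, $\E e^{\ell'/8}\le2^{s_n}$. H\"older's inequality with exponents $2,4,4$ then gives $\E e^{\ell_n/32}\le e^{C_3s_n}$, as required.

\textit{Conclusion.} Apply Theorem \ref{th:one} to $\kappa r/3$, noting that $s_n\ge1$. Under the summability condition, $s_n/\sqrt n\to0$ by dominated convergence. The central limit theorem for $\Pn r$ ends the proof.
\end{proof}

\begin{remark}
The projection satisfies all the marginal constraints exactly and has no tuning parameter. If $\mu_i$ and $\nu_i$ are of order $i^{-b}$, Theorem \ref{th:marg} gives a remainder $o_p(n^{-1/2})$ for $b>2$, uniformly in $f$ and in $P$ satisfying \eqref{doeblin}. This exponent is sharp even for one marginal. Take $V$ constant and $1<b\le2$. By Proposition \ref{prop:low1}, every estimator with the prescribed marginal then has a worst case expected remainder of order at least $n^{1/b-1}\ge n^{-1/2}$.
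\end{remark}

\end{document}
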